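# The Optimal Error Exponent for Multiple Testing of One-Sided Hypotheses under Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Factor adjustment and the discarding of conservative p-values are two ways to gain power when many one-sided hypotheses are tested. We determine how much any method can gain if it must control the false discovery rate (FDR) at every mean vector. In a Gaussian factor model with smallest signal $A\to\infty$, the least attainable fraction of missed signals is $\exp\{-(\Lambda+o(1))A^2/2\}$, and we compute $\Lambda$ for dense and for sparse signals. With common correlation $\rho$, zero null means and dense signals of equal size, $\Lambda=\min\{1/\rho,1/(1-\rho)\}$. Thus equicorrelation can at most double the exponent of a marginal test, and the gain vanishes as $\rho\to1$. For general loadings, a phase transition is governed by the Tukey depth of the origin, and making the nulls more conservative can lower the optimal exponent. The exponent is attained by a procedure that controls the FDR in finite samples under every correlation matrix.

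*Key words and phrases:* Augmentation, Conservative null, Discarding, Error exponent, Factor model, False discovery rate, One-sided hypothesis

## 1. Introduction

### 1.1 Multiple testing under dependence

Dependence among test statistics affects both validity and power. The procedure of Benjamini and Hochberg (1995), henceforth BH, can exceed its nominal FDR for correlated Gaussian statistics (Lei, 2026). Finite-sample control can be restored by a universal correction (Benjamini and Yekutieli, 2001; Blanchard and Roquain, 2008) or, for known covariance, by conditional calibration (Fithian and Lei, 2022). Other methods estimate the common factors, either to approximate the false discovery proportion (Fan et al., 2012; Fan and Han, 2017) or to remove them from the statistics (Friguet et al., 2009; Fan et al., 2019; Harada, 2026).

Limits on power are well studied under independence (Rabinovich et al., 2020a; Nie and Wu, 2023; Abraham et al., 2024). Under dependence, Rabinovich et al. (2020b) gave lower bounds in specified models, Ghosh and Chakrabarti (2026) studied Bayes optimality with one factor, and Kotekal and Gao (2021) showed that strong correlation helps global detection. Closest to our problem, Carpentier et al. (2021) showed that under equicorrelation $\rho$, one-sided tests can benefit from the full variance reduction $1-\rho$. All these results take the null distribution to be centered at zero.

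### 1.2 One-sided hypothesis

We observe $\mathbf Z\sim N_p(\boldsymbol\mu,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma$ is a correlation matrix, and test
$$\mathcal H_{0j}:\mu_j\le0\quad\text{vs.}\quad\mathcal H_{1j}:\mu_j>0,\qquad j=1,\dots,p.$$
Negative means make the p-values $P_j=\Phi(-Z_j)$ conservative. Under independence, power can be recovered by discarding large p-values (Zhao et al., 2019; Tian and Ramdas, 2019; Ellis et al., 2020) or by estimating the null distribution (Seo et al., 2026). Cho et al. (2024+) combined discarding with the principal factor approximation. Their procedure, DAB-PFA, addresses factor dependence, conservative nulls and dense signals together, and gains power in simulations.

This raises the question of how much power is available in their setting. Write $\mathcal S=\mathcal S(\boldsymbol\mu)=\{j:\mu_j>0\}$ for the signals, $s=|\mathcal S|$, and $\mathcal H_0$ for the complement of $\mathcal S$. For a rejection set $\mathcal R$, define
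$$\mathrm{FDP}=\frac{|\mathcal R\cap\mathcal H_0|}{|\mathcal R|\vee1},\qquad \mathrm{MDR}=\mathbb E\,\frac{|\mathcal S\setminus\mathcal R|}{s\vee1}.$$
The missed discovery rate (MDR) is one minus the true positive rate. Fix $\alpha\in(0,1)$. We call a procedure *valid* if $\mathbb E_{\boldsymbol\mu}(\mathrm{FDP})\le\alpha$ for every $\boldsymbol\mu\in\mathbb R^p$. A valid procedure may be randomized and may use the true $\boldsymbol\Sigma$. We seek the smallest MDR of a valid procedure.

### 1.3 Factor model and error exponent

Consider
$$Z_j=\mu_j+\mathbf b_j^\top\mathbf W+\sigma_j\varepsilon_j,\qquad \sigma_j^2=1-\|\mathbf b_j\|^2,\tag{1.1}$$
where $\mathbf W\sim N_K(\mathbf 0,\mathbf I)$ and the $\varepsilon_j\sim N(0,1)$ are independent. Let $\mathbf B$ have rows $\mathbf b_j^\top$, and let $A$ be the smallest signal size. In the spirit of Hodges and Lehmann (1956), we measure a procedure by its error exponent
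$$\Lambda_p(\mathcal R)=-2A^{-2}\log\mathrm{MDR}.$$
A marginal z-test has exponent 1. A procedure with exponent $\Lambda$ reaches the same small MDR with $A^2$ divided by $\Lambda$.

If $\mathbf W$ were observed and $\|\mathbf b_j\|^2=\rho$, subtracting the factors would give exponent $1/(1-\rho)$. However, the data cannot distinguish a shift in $\mathbf W$ from a shift of $\boldsymbol\mu$ along the columns of $\mathbf B$. Such a shift can turn signals into nulls while the original nulls merely become conservative. A valid procedure must protect against this possibility.

### 1.4 Discarding with augmentation (DWA)

Our procedure first finds a core of discoveries whose FDR is small under any dependence. It then spends the rest of the level on further hypotheses, ranked by factor-adjusted statistics. The second step is the augmentation of van der Laan et al. (2004). Errors in the factor adjustment can cost power, but cannot affect validity.

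### 1.5 Structure of this paper

**Theorem 1** bounds the MDR of every valid procedure from below, for any $p$, $\boldsymbol\mu$ and $\boldsymbol\Sigma$.

**Theorems 2 and 3** show that DWA is valid under every $\boldsymbol\Sigma$ and bound its MDR from above.

**Theorems 4 and 5** are the main results. They give the optimal exponent for dense and sparse signals. To our knowledge, it was not known even under equicorrelation.

Section 2 states these results. Section 3 evaluates the exponent in examples and compares it with those of existing procedures. Section 4 discusses limitations. All proofs are in the Supplementary Material below. Throughout, $z_t=\Phi^{-1}(t)$ and $\inf\emptyset=\infty$.

## 2. Bounds on the missed discovery rate

### 2.1 Lower bound under known dependence

Validity forces a procedure to leave part of any set with too many nulls unrejected.

**Lemma 1.** *If $\mathcal R$ is valid, then for every $\boldsymbol\mu'$ and every fixed index set $\mathcal J$,*
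$$\mathbb E_{\boldsymbol\mu'}|\mathcal J\setminus\mathcal R|\ge|\mathcal J\setminus\mathcal S(\boldsymbol\mu')|-\alpha|\mathcal J\cup\mathcal S(\boldsymbol\mu')|.$$

Suppose $s\ge1$, and put $\mathcal S_{\mathbf w}=\mathcal S(\boldsymbol\mu+\boldsymbol\Sigma^{1/2}\mathbf w)$. Define the Mahalanobis distances
$$d_\gamma=\inf\{\|\mathbf w\|:|\mathcal S\setminus\mathcal S_{\mathbf w}|\ge\gamma|\mathcal S\cup\mathcal S_{\mathbf w}|\},\qquad d^\circ_\gamma=\inf\{\|\mathbf w\|:|\mathcal S\setminus\mathcal S_{\mathbf w}|\ge\gamma s\}.$$

**Theorem 1.** *For every valid procedure and every $\gamma\in(\alpha,1]$,*
$$\mathrm{MDR}\ge\Phi(z_{\gamma-\alpha}-d_\gamma).$$
*If $\boldsymbol\Sigma$ has nonnegative entries, then $d_\gamma=d^\circ_\gamma$ for all $\gamma$.*

**Remark 1.** Under equicorrelation $\rho>0$ with all signals equal to $A$, the shift $-A\mathbf 1$ gives $d_1\le A/\sqrt\rho$. The true positive rate of a valid procedure is therefore at most $\Phi(A/\sqrt\rho+z_\alpha)$, however many hypotheses are available for estimating the factor.

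### 2.2 Discarding with augmentation

Split the level as $\alpha=\alpha_0+\alpha_1$ with $\alpha_0,\alpha_1>0$. Let $\mathbf M$ be any $p\times p$ matrix independent of $\mathbf Z$.

*Step 1 (adjustment).* Compute $\mathbf Y=\mathbf{MZ}/L$, where $L=1\vee\max_j\sum_i|M_{ji}|$.

*Step 2 (discarding).* For $k\in\mathbb Z\cup\{-\infty\}$ and integers $g\ge1$, let
$$\mathcal D_k=\{j:Y_j>k\},\qquad\mathcal C_{k,g}=\{j:Y_j>k+2g,\ Z_j>g\}.$$
Hypotheses outside $\mathcal D_k$ are discarded from the multiplicity count. Put $w_{k,g}=2^{-g}/\{5(1+k^2)\}$, reading $k^2$ as 0 when $k=-\infty$. These weights sum to less than one. We *accept* $\mathcal C_{k,g}$ if
$$2\Phi(-g)|\mathcal D_k|\le\alpha_0w_{k,g}|\mathcal C_{k,g}|.\tag{2.1}$$
The core $\mathcal C$ is the union of the accepted sets. Only finitely many pairs $(k,g)$ can contribute to it.

*Step 3 (augmentation).* Given ranking statistics $T_j$, reject $\mathcal C$ and the $\lfloor\alpha_1|\mathcal C|/(1-\alpha_1)\rfloor$ indices outside $\mathcal C$ with the largest $T_j$ (all of them, if fewer remain). The default is $T_j=Y_j$.

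The usual justification of discarding conditions on independent p-values. The next lemma needs neither independence nor any information on the means of the $Y_j$.

**Lemma 2.** *For all $\boldsymbol\mu$, $\boldsymbol\Sigma$, $k$ and $g$,*
$$\mathbb E\,\frac{|\mathcal C_{k,g}\cap\mathcal H_0|}{|\mathcal D_k|\vee1}\le2\Phi(-g).$$

**Theorem 2.** *DWA has FDR at most $\alpha$ for every $p$, $\boldsymbol\mu$ and $\boldsymbol\Sigma$, and for any choice of the $T_j$.*

**Theorem 3.** *Let $T_j=Y_j$, $\eta\in(0,\alpha_1/3)$ and $k\in\mathbb Z$. Put*
$$g=\Big\lceil1+\sqrt{2\log\frac{5(1+k^2)}{\alpha_0(1-\alpha_1)}}\,\Big\rceil,\qquad\chi=1-\frac{g-z_{\eta/2}}{\min_{j\in\mathcal S}\mu_j},$$
*and suppose $\chi>0$. Let $\mathcal E$ be the event that at most $\eta s$ nulls have $Y_j>k$ and at most $\eta s$ signals have $Y_j\le k+2g$. Then DWA satisfies*
$$\mathrm{MDR}\le\Phi(-\chi d^\circ_{\alpha_1-3\eta})+\Pr(\mathcal E^c)+\frac1s\sum_{j\in\mathcal S}\Pr(Y_j\le k).$$

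**Remark 2.** The last two terms describe how well the scores separate signals from nulls at a threshold $k$, which the procedure need not know. The first term is the cost of validity. Under nonnegative correlations, it involves the same distance as Theorem 1, at a nearby level when $\alpha_0$ and $\eta$ are small.

### 2.3 Optimal exponent under unknown dependence

We now let $p\to\infty$ under the following conditions. The MDR also averages over the loadings and means.

(C1) Model (1.1) holds with $\mu_j=A\theta_j$. The variables $\mathbf b_j\sim H$ and $\theta_j\sim(1-\pi)G_0+\pi G_1$ are mutually independent and independent of $(\mathbf W,\boldsymbol\varepsilon)$. The laws $H,G_0,G_1$ are fixed and compactly supported, with $H$ supported in the open unit ball of $\mathbb R^K$, $\min\operatorname{supp}G_1=1$ and $\max\operatorname{supp}G_0=-\nu\le0$.

(C2) Given all the variables in (C1), $n\widehat{\boldsymbol\Sigma}$ is Wishart with $n$ degrees of freedom and scale $\boldsymbol\Sigma$.

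(C3) $A\to\infty$, $A^2=o(p\pi)$ and $A^2+\log p=o(\sqrt n)$.

(C4) $\log(1/\alpha_0)=o(A^2)$ and $\alpha_1\to\alpha_*\in(0,\alpha]$.

Condition (C2) describes the sample covariance matrix of normal data. Condition (C4) permits a fixed $\alpha_0$, and gives $\alpha_*=\alpha$ if $\alpha_0\to0$ slowly. We use the ridge adjustment
$$\mathbf M=h\{p^{-1}(\widehat{\boldsymbol\Sigma}+\mathbf 1\mathbf 1^\top)+h\mathbf I\}^{-1},\qquad h=(n\wedge p)^{-1/4},$$
which does not require the number of factors. Let $\widehat\sigma_j^2=(\mathbf M\widehat{\boldsymbol\Sigma})_{jj}\vee h$ and $\bar\theta=\mathbb E\theta_j$. A sequence of events is *negligible* if its probability is $O(e^{-cA^2})$ for every $c>0$.

**Lemma 3.** *Under (C1)–(C3), there are a constant $C$ and numbers $\zeta_p\to0$ such that, outside a negligible event, $L\le C$, $\max_j|\widehat\sigma_j-\sigma_j|\le\zeta_p$, and*
$$\max_j|(\mathbf{MZ})_j-A(\theta_j-\bar\theta)-\sigma_j\varepsilon_j|\le\zeta_p(A+\|\mathbf W\|).$$

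Let $(\theta,\mathbf b,\sigma)$ be distributed as $(\theta_j,\mathbf b_j,\sigma_j)$. For $\mathbf v\in\mathbb R^K$ and $u\ge0$, define
$$f(\mathbf v,u)=\Pr\big(\theta+\mathbf b^\top\mathbf v\le0\ \big|\ \theta\ge1-\sigma u\ \text{ or }\ \theta+\mathbf b^\top\mathbf v>0\big),$$
$$\Lambda(\gamma)=\inf\{\|\mathbf v\|^2+u^2:f(\mathbf v,u)\ge\gamma\}.\tag{2.2}$$

**Theorem 4** (dense signals). *Assume (C1)–(C4) with $\pi\in(0,1)$ fixed.*

*(i) Every sequence of valid procedures satisfies $\limsup\Lambda_p\le\Lambda(\alpha+)$.*

*(ii) If $\|\mathbf b\|$ is constant, DWA with the default ranking satisfies $\liminf\Lambda_p\ge\Lambda(\alpha_*)$. For general $H$, the same holds with $T_j=\{(\mathbf{MZ})_j-t\}/\widehat\sigma_j$ and any $t=A(1-\bar\theta)+o(A)$.*

The function $\Lambda$ is nondecreasing. Taking $\alpha_*=\alpha$ shows that $\Lambda(\alpha)$ is the optimal exponent at every continuity point, and hence at all but countably many levels.

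**Remark 3.** In (2.2), $A\mathbf v$ is a value of the factor and $-Au$ is the error of one signal. That signal can be confused with any hypothesis having $\theta\ge1-\sigma u$. If the factor were part of the mean, the non-nulls would be those with $\theta+\mathbf b^\top\mathbf v>0$, and rejecting both groups would give FDP $f(\mathbf v,u)$. The exponent is the cost of the most likely draw at which this FDP is unacceptable.

For sparse signals, let $\bar\sigma$ be the largest value of $\sigma$ on the support of $H$, and let $\theta^1\sim G_1$ be independent of $\mathbf b$. Put
$$\kappa(\gamma)=\inf\{\|\mathbf v\|:\Pr(\mathbf b^\top\mathbf v>\nu)=0,\ \Pr(\theta^1+\mathbf b^\top\mathbf v\le0)\ge\gamma\}.$$

**Theorem 5** (sparse signals). *Assume (C1)–(C4), $\pi\to0$, and $\sqrt{2\log(1/\pi)}/A\to\vartheta<(1+\nu)/\bar\sigma$. Let*
$$\Lambda_0(\gamma)=\Big[\min\Big\{\frac{1+\nu}{\bar\sigma}-\vartheta,\ \kappa(\gamma)\Big\}\Big]^2.$$
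*(i) Every sequence of valid procedures satisfies $\limsup\Lambda_p\le\Lambda_0(\alpha+)$.*

*(ii) DWA with the default ranking satisfies $\liminf\Lambda_p\ge\Lambda_0(\alpha_*)$.*

In both theorems, part (i) covers procedures that know $\boldsymbol\Sigma,A,\pi,G_0,G_1$ and are valid only for that $\boldsymbol\Sigma$. Requiring validity under every correlation matrix therefore costs nothing in the exponent.

## 3. Examples

### 3.1 Dependence structures

As in the simulations of Cho et al. (2024+), let the means take two values, $A$ and $-\nu A$. Fix $\pi<1-\alpha$, and let $\|\mathbf b\|^2=\rho\in(0,1)$. For $u<(1+\nu)/\sigma$,
$$f(\mathbf v,u)=f(\mathbf v,0)=\frac{\pi\Pr(\mathbf b^\top\mathbf v\le-1)}{\pi+(1-\pi)\Pr(\mathbf b^\top\mathbf v>\nu)},$$
while $f(\mathbf 0,u)=1-\pi$ for $u\ge(1+\nu)/\sigma$. Hence, for $\gamma\le1-\pi$,
$$\Lambda(\gamma)=\min\Big[\frac{(1+\nu)^2}{1-\rho},\ \inf\{\|\mathbf v\|^2:f(\mathbf v,0)\ge\gamma\}\Big].$$

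- **[Model 1: Equicorrelation]** Here $b=\sqrt\rho$, and $f(v,0)$ is the indicator of $v\le-1/\sqrt\rho$. The optimal exponent is
$$\min\Big\{\frac{(1+\nu)^2}{1-\rho},\ \frac1\rho\Big\}.\tag{3.1}$$
For $\nu=0$, the full benefit of removing the factor is available exactly when $\rho\le1/2$. The exponent peaks at 2 and returns to 1 as $\rho\to1$.

- **[Model 2: Loadings of both signs]** Let $b=\pm\sqrt\rho$ with equal probability, and let $\alpha<1/2$. Then $f(v,0)$ vanishes for $|v|<1/\sqrt\rho$ and attains its maximum at $|v|=1/\sqrt\rho$. The maximum is $\pi/(1+\pi)$ if $\nu<1$ and $1/2$ if $\nu\ge1$. The optimal exponent is thus $(1+\nu)^2/(1-\rho)$ if $\nu<1$ and $\pi<\alpha/(1-\alpha)$. It is (3.1) if $\nu\ge1$ or $\pi>\alpha/(1-\alpha)$.

- **[Model 3: Several factors]** Let $\nu=0$ and $\mathbf b=\sqrt\rho\,\boldsymbol\omega$, where the law of the unit vector $\boldsymbol\omega$ gives no mass to hyperplanes through the origin. Let $D=\inf_{\mathbf v\ne\mathbf 0}\Pr(\boldsymbol\omega^\top\mathbf v\ge0)$ be the depth of the origin (Tukey, 1975). Letting $\mathbf v$ grow along rays gives $\sup_{\mathbf v}f(\mathbf v,0)=\pi(1-D)/\{\pi+(1-\pi)D\}$, which equals $\alpha$ at
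$$D_*=\frac{\pi(1-\alpha)}{\pi+\alpha(1-\pi)}.$$
If $D>D_*$, the optimal exponent is $1/(1-\rho)$ for every $\rho$. If $D<D_*$, it is at most a constant times $1/\rho$, and so stays bounded as $\rho\to1$.

Table 1: Optimal exponents at $\alpha=0.1$ and $\rho=0.9$.

| | $\pi=0.1,\ \nu=0$ | $\pi=0.1,\ \nu=0.5$ | $\pi=0.1,\ \nu=1$ | $\pi=0.3,\ \nu=0$ |
|---|---|---|---|---|
| Model 1 | 1.11 | 1.11 | 1.11 | 1.11 |
| Model 2 | 10 | 22.5 | 1.11 | 1.11 |

In Model 2, moving the null means from $0$ to $-A$ divides the optimal exponent by nine, although the nulls move away from the signals. No discarding rule can recover this loss.

### 3.2 Comparison with other multiple testing procedures

**Proposition 1.** *Assume (C1) and (C3) with $\pi$ fixed.*

*(i) If, for a fixed $q<1$, a procedure satisfies $\Pr_{\boldsymbol\mu}(j\in\mathcal R)\le q$ whenever $\mu_j\le0$, then $\limsup\Lambda_p\le1$.*

*(ii) If $\Pr(\mathbf b=\mathbf 0)=0$, then $\Lambda(\gamma)>1$ for every $\gamma\in(0,1)$.*

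Part (i) covers every rule that rejects only p-values below a fixed $q<1$. Examples are BH, the Benjamini–Yekutieli procedure, and DAB-PFA with its threshold kept below the candidate threshold $\lambda$. It also covers the procedures of Fithian and Lei (2022), which bound the contribution of each null to the FDR by $\alpha/p$ and thus reject it with probability at most $\alpha$. By part (ii) and Theorem 4, DWA has a strictly larger exponent than all of these when the loadings are nonzero.

**Remark 4.** DAB-PFA is not valid in our sense. Take a known equicorrelation matrix with $0<\rho<1$, so that the least squares estimate of each common component is $\bar Z$. Its FDP estimate at threshold $\lambda$ is at most $p\Phi\{a(z_\lambda+\bar Z)\}/\epsilon$, with constants $a,\epsilon>0$. For $\boldsymbol\mu=(-m,0,\dots,0)^\top$ and $m\to\infty$, this tends to zero. The limiting FDR is at least $\Pr(\min_{j\ge2}P_j\le\lambda)$, which tends to one with $p$. This is consistent with Theorem 3 of Cho et al. (2024+), whose error bound contains $p^{-1/2}\|\boldsymbol\mu\|$.

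## 4. Discussion

We have found the optimal error exponent for one-sided FDR control in Gaussian factor models. It depends on the geometry of the loadings and the position of the nulls, and can be far below the exponent obtained by removing the factors.

Theorems 4 and 5 concern the logarithm of the MDR for strong signals, with independent idiosyncratic errors and means drawn independently of the loadings. The constants in the core are conservative, and we make no claim that DWA is preferable at moderate signal sizes. Its optimality uses the whole FDR budget, and on rare draws of the factors its FDP can be large. Finally, for dense signals with unequal $\sigma_j$, the optimal ranking involves one model-dependent number $t$. Validity does not depend on $t$, but we do not know whether it can always be chosen from the data without reducing the exponent.

## Supplementary Material

We use two classical facts about a standard normal vector $\boldsymbol\xi$. First, let $\Psi_d(x)=\Phi(z_x-d)$ for $d\ge0$. This function is increasing and convex on $[0,1]$, with $\Psi_d(0)=0$. By the Neyman–Pearson lemma, for measurable $\psi$ with values in $[0,1]$,
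$$\mathbb E\psi(\boldsymbol\xi)\ge\Psi_d\{\mathbb E\psi(\boldsymbol\xi+\mathbf w)\}\qquad\text{if }\|\mathbf w\|\le d.\tag{S.1}$$
Second, by the Gaussian isoperimetric inequality (Borell, 1975), the open $d$-neighborhood $E^d$ of a Borel set $E$ satisfies, for $d>0$,
$$\Pr(\boldsymbol\xi\in E^d)\ge\Phi\big[\Phi^{-1}\{\Pr(\boldsymbol\xi\in E)\}+d\big].\tag{S.2}$$

### S1. Finite-sample results

Write $\mathbf Z=\boldsymbol\mu+\boldsymbol\Sigma^{1/2}\boldsymbol\xi$.

**Proof of Lemma 1.** Let $\mathcal S'=\mathcal S(\boldsymbol\mu')$ and $m=|\mathcal R\cap(\mathcal J\setminus\mathcal S')|$. If $m>0$, the FDP under $\boldsymbol\mu'$ is at least $m/(m+|\mathcal S'|)\ge m/|\mathcal J\cup\mathcal S'|$. In all cases,
$$|\mathcal J\setminus\mathcal R|\ge|\mathcal J\setminus\mathcal S'|-m\ge|\mathcal J\setminus\mathcal S'|-\mathrm{FDP}\cdot|\mathcal J\cup\mathcal S'|.$$
Take expectations. □

**Proof of Theorem 1.** Let $\mathbf w$ be feasible for $d_\gamma$, and let $\boldsymbol\mu'=\boldsymbol\mu+\boldsymbol\Sigma^{1/2}\mathbf w$. Lemma 1 with $\mathcal J=\mathcal S$ gives $\mathbb E_{\boldsymbol\mu'}|\mathcal S\setminus\mathcal R|/s\ge\gamma-\alpha$. Apply (S.1) to $|\mathcal S\setminus\mathcal R|/s$, averaged over any randomization.

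For the second claim, a finite $d^\circ_\gamma$ is attained by minimizing $\|\mathbf w\|$ subject to $\mu_j+(\boldsymbol\Sigma^{1/2}\mathbf w)_j\le0$ on some subset of $\mathcal S$. The Karush–Kuhn–Tucker conditions give $\mathbf w=-\boldsymbol\Sigma^{1/2}\boldsymbol\lambda$ with $\boldsymbol\lambda\ge\mathbf 0$. If $\boldsymbol\Sigma$ has nonnegative entries, the shift $-\boldsymbol\Sigma\boldsymbol\lambda$ raises no mean. Then $\mathcal S_{\mathbf w}\subseteq\mathcal S$, so $d_\gamma\le d^\circ_\gamma$. The reverse inequality always holds. □

**Proof of Lemma 2.** The case $k=-\infty$ follows from $\Pr(Z_j>g)\le\Phi(-g)$ for $j\in\mathcal H_0$. For finite $k$, we combine (S.2) with the random ordering used in min-wise hashing (Broder, 1997).

Condition on $\mathbf M$. Since $|\Sigma_{ij}|\le1$, each $Y_j$ has variance at most one, so it is a 1-Lipschitz function of $\boldsymbol\xi$. Fix an ordering of the indices. For $j\in\mathcal H_0$, let $E_j$ be the set of $\boldsymbol\xi$ for which $j\in\mathcal C_{k,g}$ and $j$ is the first element of $\mathcal D_k$. If $i$ precedes $j$, then $Y_i>k+2g$ on $E_i$ and $Y_i\le k$ on $E_j$. Hence the neighborhoods $E_j^g$ are pairwise disjoint.

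If $\Pr(E_j)>0$, write it as $\Phi(-x_j)$. Then $x_j\ge g$, because $Z_j>g$ on $E_j$ and $\mu_j\le0$. By log-concavity, $\Phi(-x)/\Phi(g-x)$ decreases in $x$. With (S.2), this gives
$$\Pr(E_j)\le2\Phi(-g)\Phi(g-x_j)\le2\Phi(-g)\Pr(E_j^g).$$
Thus $\sum_{j\in\mathcal H_0}\Pr(E_j)\le2\Phi(-g)$. Now average over all orderings. Each element of $\mathcal D_k$ comes first in a fraction $1/|\mathcal D_k|$ of them, so the average is the stated expectation. □

**Proof of Theorem 2.** By (2.1), the FDP of the core is at most
$$\sum_{\text{accepted}}\frac{|\mathcal C_{k,g}\cap\mathcal H_0|}{|\mathcal C_{k,g}|\vee1}\le\alpha_0\sum_{k,g}\frac{w_{k,g}}{2\Phi(-g)}\,\frac{|\mathcal C_{k,g}\cap\mathcal H_0|}{|\mathcal D_k|\vee1}.$$
By Lemma 2, its expectation is at most $\alpha_0$. The added indices form at most a fraction $\alpha_1$ of $\mathcal R$. □

We record two deterministic properties of DWA. The first follows from $2^{g+1}\Phi(-g)\le2^ge^{-g^2/2}\le e^{-(g-1)^2/2}$ for $g\ge2$, and the second from Step 3.

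(P1) The set $\mathcal C_{k,g}$ is accepted if, for some $m\ge1$, $|\mathcal D_k|\le m|\mathcal C_{k,g}|$ and $g\ge1+[2\log\{5m(1+k^2)/\alpha_0\}]^{1/2}$.

(P2) If $\mathcal D$ is an upper level set of $(T_j)$ and $|\mathcal D\setminus\mathcal C'|\le\alpha_1|\mathcal C'|/(1-\alpha_1)$ for some accepted set $\mathcal C'$, then $\mathcal D\subseteq\mathcal R$.

**Proof of Theorem 3.** Let $\mathcal F$ be the event that at most $(\alpha_1-2\eta)s$ signals have $Z_j\le g$. On $\mathcal E\cap\mathcal F$, we have $|\mathcal C_{k,g}|\ge(1-\alpha_1)s$ and $|\mathcal D_k\setminus\mathcal C_{k,g}|\le\alpha_1s$. By (P1) with $m=1/(1-\alpha_1)$ and (P2), $\mathcal D_k\subseteq\mathcal R$. It remains to bound $\Pr(\mathcal F^c)$.

Let $E$ be the set of $\boldsymbol\xi'$ for which at most $\eta s$ signals have $(\boldsymbol\Sigma^{1/2}\boldsymbol\xi')_j<z_{\eta/2}$. By Markov's inequality, $E$ has probability at least $1/2$. If $\boldsymbol\xi\in\mathcal F^c$ and $\boldsymbol\xi'\in E$, at least $(\alpha_1-3\eta)s$ signals satisfy
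$$\{\boldsymbol\Sigma^{1/2}(\boldsymbol\xi-\boldsymbol\xi')\}_j\le g-z_{\eta/2}-\mu_j\le-\chi\mu_j.$$
Hence $\|\boldsymbol\xi-\boldsymbol\xi'\|\ge\chi d^\circ_{\alpha_1-3\eta}$, and (S.2) gives $\Pr(\mathcal F^c)\le\Phi(-\chi d^\circ_{\alpha_1-3\eta})$. □

### S2. Accuracy of the adjustment

We use the following diagonal argument repeatedly. If $\{\Delta_p>\zeta\}$ is negligible for each fixed $\zeta>0$, then $\{\Delta_p>\zeta_p\}$ is negligible for some $\zeta_p\to0$.

**Proof of Lemma 3.** Let $\mathbf X=(\mathbf 1,\mathbf B)$ have rows $\mathbf x_j^\top$. Put $\boldsymbol\Gamma=\mathbb E\mathbf x_j\mathbf x_j^\top$, $\boldsymbol\Gamma_p=\mathbf X^\top\mathbf X/p$ and $r_j=A(\theta_j-\bar\theta)+\sigma_j\varepsilon_j$. Almost surely every $\mathbf x_j$ lies in the range of $\boldsymbol\Gamma$, and $\mathbb E\mathbf x_jr_j=\mathbf 0$.

Fix $\zeta\in(0,1)$, and let $C$ denote constants free of $\zeta$ and $p$. Outside a negligible event,
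$$\max_{i,j}|\widehat\Sigma_{ij}-\Sigma_{ij}|\le\zeta h,\quad\boldsymbol\Gamma_p\succeq\boldsymbol\Gamma/2,\quad\|\mathbf X^\top\mathbf r\|\le\zeta Ap,\quad\|\mathbf r\|\le CA\sqrt p.$$
Indeed, by Bernstein's inequality the first bound fails with probability at most $2p^2e^{-c_\zeta\sqrt n}$, since $nh^2\ge\sqrt n$. The others fail with probability $O(e^{-c_\zeta p})$.

Define
$$\mathbf M_0=h(\mathbf X\mathbf X^\top/p+h\mathbf I)^{-1}=\mathbf I-p^{-1}\mathbf X(\boldsymbol\Gamma_p+h\mathbf I)^{-1}\mathbf X^\top.$$
Since $\|(\boldsymbol\Gamma_p+h\mathbf I)^{-1}\mathbf x_j\|\le C$, the entries of $\mathbf I-\mathbf M_0$ are at most $C/p$ in absolute value. For the same reason,
$$\|\mathbf M_0\mathbf X\boldsymbol\beta\|_\infty\le Ch\|\boldsymbol\beta\|\ \text{ for all }\boldsymbol\beta,\qquad\|\mathbf M_0\mathbf r-\mathbf r\|_\infty\le C\zeta A.$$
The resolvent identity gives $\mathbf M-\mathbf M_0=-(hp)^{-1}\mathbf M_0(\widehat{\boldsymbol\Sigma}-\mathbf B\mathbf B^\top)\mathbf M$. For large $p$, each row of $\widehat{\boldsymbol\Sigma}-\mathbf B\mathbf B^\top$ has norm at most $\zeta h\sqrt p+1\le2\zeta h\sqrt p$. Also, $\mathbf M$ is a Euclidean contraction. Therefore
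$$\|(\mathbf M-\mathbf M_0)\mathbf z\|_\infty\le C\zeta\|\mathbf z\|/\sqrt p\qquad\text{for all }\mathbf z.$$

Taking sign vectors for $\mathbf z$ gives $L\le C$. Taking $\mathbf z=\mathbf Z=A\bar\theta\mathbf 1+\mathbf{BW}+\mathbf r$ gives $\|\mathbf{MZ}-\mathbf r\|_\infty\le C(\zeta+h)(A+\|\mathbf W\|)$. Finally, the $j$th column of $\widehat{\boldsymbol\Sigma}$ is within $\zeta$ of $\mathbf{Bb}_j+\sigma_j^2\mathbf e_j$ in the maximum norm. Taking it for $\mathbf z$ gives $|(\mathbf M\widehat{\boldsymbol\Sigma})_{jj}-\sigma_j^2|\le C(\zeta+h+1/p)$. The diagonal argument completes the proof. □

By Chernoff's and Hoeffding's inequalities, $A^2=o(p\pi)$ and the diagonal argument, there are events $\mathcal G_p$ with negligible complements that have the following properties.

- The conclusions of Lemma 3 hold on $\mathcal G_p$.
- Along any sequence of outcomes in $\mathcal G_p$, $s/(p\pi)\to1$.
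- Along any such sequence, the empirical laws of $(\theta_j,\mathbf b_j,\varepsilon_j)$ over $\mathcal S$ and over $\mathcal H_0$ converge weakly to $G_1\otimes H\otimes N(0,1)$ and $G_0\otimes H\otimes N(0,1)$.

For the last property, apply Hoeffding's inequality, given $\mathcal S$, to a countable convergence-determining class of bounded functions.

From now on, let $g=\lceil1+\{2\log(A^4/\alpha_0)\}^{1/2}\rceil$, which is $o(A)$. By (P1), for large $p$,
$$\mathcal C_{k,g}\text{ is accepted if }|\mathcal D_k|\le A|\mathcal C_{k,g}|\text{ and either }k=-\infty\text{ or }k=O(A).\tag{S.3}$$

### S3. Dense signals

Write $f=x/(x+y)$, where
$$x=\Pr(\theta\ge1-\sigma u,\ \theta+\mathbf b^\top\mathbf v\le0),\qquad y=\Pr(\theta+\mathbf b^\top\mathbf v>0).$$
Note that $x+y\ge\pi$.

**Proof of Theorem 4(i).** Fix $(\mathbf v,u)$ with $f(\mathbf v,u)>\alpha$, so that $c=x-\alpha(x+y)>0$. Given $\mathbf B$, the matrix $\widehat{\boldsymbol\Sigma}$ acts only as a randomization. Put $\boldsymbol\mu'=\boldsymbol\mu+A\mathbf{Bv}$ and $\mathcal J=\{j:\theta_j\ge1-\sigma_ju\}$. Applying Lemma 1 given $(\mathbf B,\boldsymbol\theta)$ and averaging, we get
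$$\frac1p\sum_j\mathbb E\big[I(j\in\mathcal J)\Pr\nolimits_{\boldsymbol\mu'}(j\notin\mathcal R)\big]\ge c.\tag{S.4}$$

Fix $\eta>0$, and let $q=G_1([1,1+\eta])>0$. Form $\boldsymbol\mu^{(j)}$ from $\boldsymbol\mu$ by replacing $\theta_j$, if it is null, with an independent draw from $G_1$ conditioned on $[1,1+\eta]$. The law of the resulting $\theta_j$ is at most $G_1/q$. Hence
$$\Pr(j\in\mathcal S\setminus\mathcal R)\ge\pi q\,\mathbb E\Pr\nolimits_{\boldsymbol\mu^{(j)}}(j\notin\mathcal R).$$

Let $\underline\sigma>0$ be the smallest value of $\sigma$. If $j\in\mathcal J$, the change from $\boldsymbol\mu^{(j)}$ to $\boldsymbol\mu'$ is produced by shifting $(\mathbf W,\varepsilon_j)$ by a vector of norm at most
$$d=A\{\|\mathbf v\|^2+(u+\eta/\underline\sigma)^2\}^{1/2}.$$
By (S.1), Jensen's inequality and (S.4),
$$\mathrm{MDR}\ge\frac1p\sum_j\Pr(j\in\mathcal S\setminus\mathcal R)\ge\pi q\Psi_d(c)=\exp\{-(1+o(1))d^2/2\}.$$
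Let $\eta\downarrow0$ and take the infimum over $(\mathbf v,u)$. □

**Proof of Theorem 4(ii).** Fix $r>0$ with $r^2<\Lambda(\alpha_*)$. On $\mathcal G_p\cap\{\|\mathbf W\|\le rA\}$, Lemma 3 gives
$$T_i/A=(\theta_i-1)/\sigma_i+\varepsilon_i/A+o(1)\tag{S.5}$$
uniformly over $i$ with $|\varepsilon_i|\le rA$. When $\sigma$ is constant, the default ranking also satisfies (S.5) after an increasing affine transformation, which leaves DWA unchanged.

We claim that for large $p$, on $\mathcal G_p$, every signal $j$ with $\|\mathbf W\|^2+\varepsilon_j^2\le r^2A^2$ is rejected. Otherwise, there is a subsequence of outcomes in $\mathcal G_p$ and of unrejected signals $j$ with $\mathbf W/A\to\mathbf v$, $|\varepsilon_j|/A\to u$ and $\|\mathbf v\|^2+u^2\le r^2$. Then $f(\mathbf v,u)<\alpha_*$, and in particular $y>0$.

Let $\mathcal D=\{i:T_i\ge T_j\}$. By (S.5), $T_j/A\ge-u-o(1)$. Apart from the $o(p)$ indices with $|\varepsilon_i|>\sqrt A$, we have $Z_i/A=\theta_i+\mathbf b_i^\top\mathbf v+o(1)$, and $i\in\mathcal D$ implies $\theta_i\ge1-\sigma_iu-o(1)$. The portmanteau theorem gives
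$$\limsup|\mathcal D\setminus\mathcal C_{-\infty,g}|/p\le x,\qquad\liminf|\mathcal C_{-\infty,g}|/p\ge y.$$
By (S.3), $\mathcal C_{-\infty,g}$ is eventually accepted. Since $x/y<\alpha_*/(1-\alpha_*)$, (P2) gives $j\in\mathcal D\subseteq\mathcal R$, a contradiction.

It follows that $\mathrm{MDR}\le\Pr(\mathcal G_p^c)+\Pr(\chi^2_{K+1}>r^2A^2)$. Hence $\liminf\Lambda_p\ge r^2$. □

**Proof of Proposition 1.** (i) For $\mu_j>0$, the vector $\mathbf w=-\mu_j\boldsymbol\Sigma^{1/2}\mathbf e_j$ has norm $\mu_j$ and moves the $j$th mean to zero. By (S.1), $\Pr_{\boldsymbol\mu}(j\notin\mathcal R)\ge\Phi(z_{1-q}-\mu_j)$. Therefore $\mathrm{MDR}\ge\pi G_1([1,1+\eta])\Phi\{z_{1-q}-(1+\eta)A\}$ for every $\eta>0$.

(ii) As functions of $(\mathbf v,u)$, $x$ is upper semicontinuous and $y$ is lower semicontinuous. So $\{f\ge\gamma\}$ is closed, and a finite infimum in (2.2) is attained. If $\Lambda(\gamma)\le1$, then $x>0$ at a point with $\|\mathbf v\|^2+u^2\le1$. On the event defining $x$,
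$$1\le\theta+\sigma u\le\sigma u-\mathbf b^\top\mathbf v\le(u^2+\|\mathbf v\|^2)^{1/2}\le1.$$
Equality forces $\mathbf v=-\mathbf b$ and $\theta=\|\mathbf b\|^2$. This has probability zero, since $\|\mathbf b\|^2\in(0,1)$ and $\theta\notin(0,1)$ almost surely. □

### S4. Sparse signals

**Proof of Theorem 5(i).** First let $\gamma>\alpha$, and let $\mathbf v$ be feasible for $\kappa(\gamma)$. Almost surely, the shift $A\mathbf{Bv}$ makes no null mean positive. Since $p\pi\to\infty$, with probability tending to one it turns at least a fraction $\gamma'=(\alpha+\gamma)/2$ of the signals into nulls. Its Mahalanobis norm is at most $A\|\mathbf v\|$, because $\mathbf B\mathbf B^\top\preceq\boldsymbol\Sigma$. Theorem 1 gives $\mathrm{MDR}\ge(1-o(1))\Phi(z_{\gamma'-\alpha}-A\|\mathbf v\|)$. Thus $\limsup\Lambda_p\le\kappa(\alpha+)^2$.

For the other term, generate $\theta_j$ by choosing between independent draws $\theta_j^0\sim G_0$ and $\theta_j^1\sim G_1$. Put $\ell=\sqrt{2\log(1/\pi)}$ and
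$$\delta_j=\frac{A(\theta^1_j-\theta^0_j)}{\sigma_j},\qquad U_j=\frac{Z_j-A\theta_j^0-\mathbf b_j^\top\mathbf W}{\sigma_j}=\delta_jI(j\in\mathcal S)+\varepsilon_j.$$
For large $p$, every $\delta_j\ge\ell$. Fix $a>(1+\nu)/\bar\sigma$, so that $q=\Pr(\delta_j\le aA)$ is a positive constant. Let $\mathcal J=\{j:\delta_j\le aA,\ U_j>\ell-1\}$ and $\mathcal J_0=\mathcal J\cap\mathcal H_0$.

The count $|\mathcal J_0|$ is binomial with mean $p(1-\pi)q\Phi(1-\ell)$, and $\Phi(1-\ell)/\pi\to\infty$. So $|\mathcal J_0|/(p\pi)\to\infty$ and $s/(p\pi)\to1$ in probability. Since $\mathrm{FDP}\ge|\mathcal J_0\cap\mathcal R|/(|\mathcal J_0|+s)$, the FDP is $1-o_p(1)$ on the event $|\mathcal J_0\setminus\mathcal R|\le p\pi$. By validity, that event has probability at most $\alpha+o(1)$. Hence
$$\mathbb E|\mathcal J_0\setminus\mathcal R|\ge(1-\alpha-o(1))p\pi.$$

Now condition on $\mathbf Z,\mathbf W,\mathbf B,\widehat{\boldsymbol\Sigma}$, all pairs $(\theta_j^0,\theta_j^1)$ and any randomization. These determine $\mathcal J$ and $\mathcal R$. For $j\in\mathcal J$, the conditional odds that $j$ is a signal are
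$$\frac{\pi}{1-\pi}e^{\delta_jU_j-\delta_j^2/2}\ge e^{-(\delta_j-\ell)^2/2-\delta_j}\ge\omega_p:=e^{-(aA-\ell)^2/2-aA}.$$
Thus $\mathbb E|\mathcal S\setminus\mathcal R|\ge\omega_p\mathbb E|\mathcal J_0\setminus\mathcal R|$. On the other hand, Chernoff's inequality gives, for some $c>0$,
$$\mathbb E|\mathcal S\setminus\mathcal R|\le3p\pi\,\mathrm{MDR}+\mathbb E\{sI(s>3p\pi)\}\le p\pi(3\,\mathrm{MDR}+e^{-cp\pi}).$$
As $A^2=o(p\pi)$, we obtain $\limsup\Lambda_p\le(a-\vartheta)^2$. Let $a\downarrow(1+\nu)/\bar\sigma$. □

**Proof of Theorem 5(ii).** Fix $r>0$ with $r^2<\Lambda_0(\alpha_*)$, and then $\zeta>0$ with $\bar\sigma(r+\vartheta)+4\zeta<1+\nu$. Let
$$k=\lceil A(-\nu-\bar\theta+\bar\sigma\vartheta+2\zeta)/L\rceil=O(A).$$
On $\mathcal G_p\cap\{\|\mathbf W\|\le rA\}$, for large $p$, both the error in Lemma 3 and $L(1+2g)$ are at most $\zeta A$. Consequently,
$$j\in\mathcal H_0\cap\mathcal D_k\ \Rightarrow\ \varepsilon_j>(\vartheta+\zeta)A,\qquad j\in\mathcal S,\ Y_j\le k+2g\ \Rightarrow\ \varepsilon_j<-rA.\tag{S.6}$$
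The number of $j$ with $\varepsilon_j>(\vartheta+\zeta)A$ is binomial with mean $o(p\pi)$. By Chernoff's inequality and the diagonal argument, we may remove a negligible event from $\mathcal G_p$ so that this number is $o(s)$.

We claim that $\mathcal D_k\subseteq\mathcal R$ on $\mathcal G_p\cap\{\|\mathbf W\|\le rA\}$ for large $p$. Otherwise, take a subsequence of outcomes violating the claim, with $\mathbf W/A\to\mathbf v$ and $\|\mathbf v\|\le r<\kappa(\alpha_*)$. There are two cases.

If $\Pr(\mathbf b^\top\mathbf v>\nu)>0$, then $\Pr(\theta^0+\mathbf b^\top\mathbf v>0)>0$. Hence $\liminf|\mathcal C_{-\infty,g}|/p>0$, and this set is accepted by (S.3). Since $|\mathcal D_k|\le s+o(s)=o(p)$, (P2) gives a contradiction.

If $\Pr(\mathbf b^\top\mathbf v>\nu)=0$, then $x_1=\Pr(\theta^1+\mathbf b^\top\mathbf v\le0)<\alpha_*$ by the definition of $\kappa$. By (S.6) and the portmanteau theorem, at most $(x_1+o(1))s$ signals lie outside $\mathcal C_{k,g}$. Therefore
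$$|\mathcal C_{k,g}|\ge(1-x_1-o(1))s,\qquad|\mathcal D_k\setminus\mathcal C_{k,g}|\le(x_1+o(1))s.$$
Now (S.3) and (P2) again give a contradiction.

By the claim and (S.6), $\mathrm{MDR}\le\Pr(\mathcal G_p^c)+\Pr(\|\mathbf W\|>rA)+\Phi(-rA)$. Hence $\liminf\Lambda_p\ge r^2$. □
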